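# On the Complexity of Convex Envelopes and Parametric Global Optimization for Statistical Models of Continuously Differentiable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of minimizing $Y(t)-\lambda\cdot t$ over the unit cube of $\mathbb R^d$ for all values of $k$ linear parameters $\lambda$ at once, $1\leqslant k\leqslant d$. For $k=d$ this amounts to computing the convex envelope of $Y$. The objective function is a stationary Gaussian field of Matérn-type smoothness $\nu>1$ plus a smooth trend, and observations are exact. With $L=\log(1/\epsilon)$, the least expected number of observations giving mean uniform error $\epsilon$ has exact order $\epsilon^{-k(\nu-1)/\nu}L^{d/(2\nu)}$ if $\nu<2$, and $\epsilon^{-k/\nu}L^{k/(2\nu)}$ if $\nu>2$, whether or not derivatives are observed. For $\nu=2$ it is $\epsilon^{-k/2}$ up to logarithmic factors. Thus in the range $1<\nu<2$ smoother functions are harder. Nonadaptive methods need order $\epsilon^{-d/\nu}L^{d/(2\nu)}$ observations. The same estimates show that the regular Lagrangian points of the inviscid Burgers equation in $\mathbb R^d$, with isotropic potential fractional Brownian initial velocity of index $H\in(0,1)$, form a set of Hausdorff dimension $dH$.

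**Key words:** Global optimization, Statistical models, Convex envelope, Integrated Wiener process, Burgers equation

## 1. Introduction

The statistical approach to global optimization began with the Wiener process (Kushner, 1964). Under that model nonadaptive methods have error of order $n^{-1/2}$ after $n$ observations (Ritter, 1990). Adaptive methods converge faster than any power of $n$ (Calvin, Hefter and Herzwurm, 2017), and $O(\log^2(1/\epsilon))$ observations suffice for accuracy $\epsilon$ (Grill, Valko and Munos, 2018). Fast convergence is also known for twice differentiable Gaussian models (de Freitas, Smola and Zoghi, 2012). Calvin and Žilinskas (2001) took up the intermediate case of the integrated Wiener process, whose paths have one derivative but not two. They asked how the search depends on the smoothness of the model, and whether derivatives are worth observing. Lower bounds for the $r$-times integrated process are given by Calvin (2011).

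These results concern a single minimum. Much of global optimization rests instead on the whole family of problems $\min_t\{Y(t)-\lambda\cdot t\}$. Their values form the Lagrangian dual function for linear constraints, and they determine the convex envelope of $Y$ (Falk, 1969). Fast algorithms for this transform start from values on a full grid (Lucet, 1997). In the worst case over a Hölder ball of order $\nu$, even one minimum requires order $\epsilon^{-d/\nu}$ values (Novak, 1988). For the average case we know of no earlier bounds other than those inherited from recovering all of $Y$ and from finding one minimum.

In this paper we determine the average-case complexity of the parametric problem for Gaussian models of Matérn-type smoothness $\nu>1$, in every dimension. The order is exact, including the logarithm, except at $\nu=2$. The models with one derivative but not two turn out to form a regime of their own, in which the cost *increases* with the smoothness. For the integrated Wiener process the convex envelope costs order $\epsilon^{-1/3}\log^{1/3}(1/\epsilon)$ observations, against $\epsilon^{-2/3}\log^{1/3}(1/\epsilon)$ for nonadaptive methods. For the twice integrated process the exponent of $1/\epsilon$ rises to $2/5$. Our algorithm uses function values only, and our lower bounds allow derivatives.

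The cost is governed by the size of the set on which $Y$ touches its envelope. This set is also studied in the theory of the Burgers equation, where its elements are called regular Lagrangian points. On the line it has dimension $1/2$ for Brownian initial velocity (Sinai, 1992; see also Bertoin, 1998). She, Aurell and Frisch (1992) conjectured dimension $H$ for fractional Brownian velocity of index $H$. Handa (1993) gave the lower bound, and Molchan (2017) proved the conjecture. The multidimensional model has been investigated numerically and heuristically (Vergassola et al., 1994; Valageas and Bernardeau, 2011), but we know of no determination of the dimension for $d\geqslant2$. We prove that it is $dH$.

Like Molchan (1999, 2017) and Aurzada and Dereich (2013), we compare events by shifting the Gaussian measure, and like Molchan (2017) we count contact points through their slopes. The usual estimate for a shift loses an unbounded factor on rare events. The new ingredient is a self-bounding inequality that removes this loss. It shows that at every scale the expected number of nearly optimal cubes is bounded, and that the field has its typical size near the minimizer. For the Wiener process, a bound of the first kind was obtained by Grill, Valko and Munos (2018) from the decomposition of the path at its extremum.

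Section 2 describes the model and states the main theorem, and Section 3 gives the algorithm. The nearly optimal points are counted in Section 4. The upper and lower bounds follow in Sections 5 and 6. Section 7 treats integrated Wiener processes and the Burgers equation. Three Gaussian estimates are derived in the Appendix.

## 2. The Statistical Model

Let $D=[0,1]^d$ and $1\leqslant k\leqslant d$. Identify $\mathbb R^k$ with the span of the first $k$ coordinate vectors of $\mathbb R^d$. We wish to approximate

$$M(\lambda)=\min_{t\in D}\{Y(t)-\lambda\cdot t\},\qquad\lambda\in\mathbb R^k. \tag{2.1}$$

Up to a linear term, this is the dual function for minimizing $Y$ with its first $k$ arguments prescribed. If $k=d$, the convex envelope of $Y$ on $D$ is $\sup_\lambda\{M(\lambda)+\lambda\cdot t\}$, and (2.1) is unchanged when $Y$ is replaced by its envelope. Neither transformation increases uniform distances, so approximating $M$ is then equivalent to approximating the envelope.

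Fix $\nu>1$. The objective function is $Y=Z+G$. Here $Z$ is a centered stationary Gaussian field on $\mathbb R^d$ whose spectral density satisfies

$$c(1+|\omega|)^{-2\nu-d}\leqslant s(\omega)\leqslant C(1+|\omega|)^{-2\nu-d}. \tag{2.2}$$

The trend $G$ is an independent Gaussian field, possibly deterministic, with infinitely differentiable paths. The Matérn fields are the standard examples. Integrated Wiener processes are related to this model in Section 7.

An algorithm chooses points of $D$ sequentially, possibly at random. An observation at a point gives the exact values there of $Y$ and of all its derivatives of order less than $\nu$. After a number $n$ of observations, which may depend on the data, the algorithm returns a continuous function $\widehat M$. Its error is

$$\Delta=\sup_{\lambda\in\mathbb R^k}|\widehat M(\lambda)-M(\lambda)|.$$

Let $n(\epsilon)$ be the infimum of $En$ over algorithms with $E\Delta\leqslant\epsilon$. Let $n^{\rm non}(\epsilon)$ be the same quantity for algorithms whose points are fixed in advance. Only observations are counted, and not arithmetic operations.

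Positive constants $c,C$ may depend on $d,k,\nu$ and the law of $Y$, and $\asymp$ denotes equality up to such constants. Throughout, $\epsilon$ is sufficiently small and

$$L=\log(1/\epsilon),\qquad a=\min(\nu,2),\qquad\gamma=k(a-1)/\nu .$$

THEOREM 2.1. *For the model above, with $\nu>1$ and $1\leqslant k\leqslant d$,*

$$n(\epsilon)\asymp\begin{cases}\epsilon^{-k(\nu-1)/\nu}\,L^{d/(2\nu)},&1<\nu<2,\\[2pt] \epsilon^{-k/\nu}\,L^{k/(2\nu)},&\nu>2.\end{cases} \tag{2.3}$$

*For $\nu=2$ we have $c\,\epsilon^{-k/2}L^{-3k/4}\leqslant n(\epsilon)\leqslant C\epsilon^{-k/2}L^{d/4}$. For every $\nu>1$,*

$$n^{\rm non}(\epsilon)\asymp\epsilon^{-d/\nu}L^{d/(2\nu)}. \tag{2.4}$$

*All the upper bounds are attained with function values alone.*

The exponent $\gamma$ of $1/\epsilon$ does not depend on $d$, and it is largest at $\nu=2$. Adaptation improves the exponent unless $k=d$ and $\nu\geqslant2$.

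We need some further notation. Let $t^*(\lambda)$ be the lexicographically smallest minimizer in (2.1), and define the set of nearly optimal points by

$$S_\eta=\{t\in D:\ Y(t)-\lambda\cdot t\leqslant M(\lambda)+\eta\ \text{ for some }\lambda\in\mathbb R^k\}.$$

Let $\mathcal D_j$ be the family of closed dyadic cubes in $D$ of side $h=2^{-j}$, called cubes of level $j$. Let $N_j(\eta)$ be the number of them that meet $S_\eta$. We write $Q_j(t)$ for the cube of level $j$ containing $t$, with ties resolved so that $Q_{j+1}(t)\subset Q_j(t)$.

## 3. The Algorithm

The algorithm is an elimination scheme of the kind used by de Freitas, Smola and Zoghi (2012), with a test that covers all multipliers at once.

Put $q=\lfloor\nu\rfloor+1$. The *nodes* of a cube $Q$ are the points of the uniform grid in $Q$ with $q$ points on each edge, endpoints included. Let $P_Q$ be the tensor product polynomial interpolating $Y$ at these nodes. We show in the Appendix that for $Q\in\mathcal D_j$ and $p\geqslant1$,

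$$\Big\|\sup_Q|Y-P_Q|\Big\|_{L^p}\leqslant C\sqrt p\;2^{-j\nu}. \tag{3.5}$$

Set $\eta_j=K\sqrt L\,2^{-j\nu}$, where $K$ is a large constant, and let $J$ be the first level with $\eta_J\leqslant\epsilon/2$. Write $m_Q(\lambda)=\min_{t\in Q}\{P_Q(t)-\lambda\cdot t\}$.

**Envelope-search**$(\epsilon,Y)$

```
1   A_0 ← {D}, discarded ← ∅
2   for j ← 0 to J do
3       observe Y at the nodes of every Q in A_j
4       M_j(λ) ← min { m_Q(λ) : Q in A_j or Q in discarded }
5       move Q from A_j to discarded if m_Q(λ) > M_j(λ) + 2η_j for all λ
6       A_{j+1} ← the children of the cubes remaining in A_j
7   return M_J
```

For $d=1$ and $\nu<2$ the rule is simple. An interval is bisected when one of its endpoint values lies within $2\eta_j$ of the lower convex hull of the data.

Let $\mathcal E$ be the event that $\sup_Q|Y-P_Q|\leqslant\eta_j$ for all $j\leqslant J$ and all $Q\in\mathcal D_j$.

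LEMMA 3.1. *On $\mathcal E$, for each $j\leqslant J$ we have $\sup_\lambda|M_j(\lambda)-M(\lambda)|\leqslant\eta_j$, and every cube that survives line 5 at level $j$ meets $S_{4\eta_j}$.*

*Proof* We use induction on $j$, adding the assertion that $A_j$ initially includes every cube of level $j$ that contains a minimizer for some $\lambda$. Every cube of $A_j$ satisfies $m_Q\geqslant M-\eta_j$. A cube containing a minimizer for $\lambda$ satisfies $m_Q(\lambda)\leqslant M(\lambda)+\eta_j$. A cube discarded at level $i<j$ satisfies $m_Q>M_i+2\eta_i\geqslant M$. Hence $|M_j-M|\leqslant\eta_j$.

A cube containing a minimizer for $\lambda$ therefore has $m_Q(\lambda)\leqslant M_j(\lambda)+2\eta_j$ and survives, which continues the induction. Finally, a surviving cube contains a point $t$ with $Y(t)-\lambda\cdot t\leqslant M_j(\lambda)+3\eta_j\leqslant M(\lambda)+4\eta_j$ for some $\lambda$. $\square$

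## 4. Nearly Optimal Points

We use the Cameron–Martin formula in the following form (see Bogachev, 1998). If $\xi$ is centered and jointly Gaussian with $Y$, and $g(t)=\operatorname{cov}(\xi,Y(t))$, then for measurable $F\geqslant0$,

$$E\,F(Y+g)=E\big[F(Y)\exp(\xi-\tfrac12\operatorname{var}\xi)\big]. \tag{4.6}$$

By (2.2), the Cameron–Martin norm $\|\cdot\|$ of $Z$ is equivalent to the Sobolev norm of order $\nu+d/2$. To each smooth compactly supported $\varphi$ there corresponds a centered Gaussian variable $I(\varphi)$, linear in $\varphi$, with variance $\|\varphi\|^2$ and $\operatorname{cov}(I(\varphi),Y(t))=\varphi(t)$.

Fix a smooth function $0\leqslant\psi\leqslant1$ that equals $1$ on $[-\frac12,\frac12]^d$ and has compact support in $(-1,1)^d$. For any dyadic cube $Q\subset\mathbb R^d$ with side $h\leqslant1$ and center $c_Q$, put

$$\psi_Q(t)=h^\nu\psi\big((t-c_Q)/h\big).$$

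There is a constant $\kappa>0$ such that, for cubes of one level whose functions $\psi_Q$ have disjoint supports,

$$\Big\|\sum_Q x_Q\psi_Q\Big\|^2\leqslant\kappa^{-2}\sum_Qx_Q^2; \tag{4.7}$$

see the Appendix. In particular $\operatorname{var}I(\psi_Q)\leqslant\kappa^{-2}$.

We first consider one multiplier. Fix $\lambda$ and write $t^*=t^*(\lambda)$. Let $V_j(\eta)$ be the expected number of cubes of level $j$ that contain a point with $Y(t)-\lambda\cdot t\leqslant M(\lambda)+\eta$.

LEMMA 4.1. *The following bounds hold uniformly in $\lambda$ and $j$, where $h=2^{-j}$.*

*(a) $V_j(h^\nu)\leqslant C$.*

*(b) Let $b\geqslant1$. Let $\xi_Q$, $Q\in\mathcal D_j$, be centered and jointly Gaussian with $Y$, with $\operatorname{var}\xi_Q\leqslant b^2$ and $|\operatorname{cov}(\xi_Q,Y(t))|\leqslant bh^\nu$ on $D$. Then $E\exp|\xi_{Q_j(t^*)}|\leqslant C(b)$.*

*Proof* Let $\overline V_j=\max_{i\leqslant j}V_i(2^{-i\nu})$, a number between $1$ and $2^{jd}$. Take $i=\max\{0,\,j-\lceil\nu^{-1}\log_2(2b)\rceil\}$. Either $i=0$ or $2bh^\nu\leqslant2^{-i\nu}$. Passing from each cube to its ancestor of level $i$ therefore gives

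$$V_j(2bh^\nu)\leqslant2^{d(j-i)}\overline V_j\leqslant C(b)\overline V_j.$$

Suppose that $|g|\leqslant bh^\nu$ and that $Y(t)+g(t)-\lambda\cdot t$ has a minimizer in $Q$. That point is within $2bh^\nu$ of optimal for $Y$. Apply (4.6) to $\pm\xi_Q$ and the event $\{Q_j(t^*)=Q\}$, and sum over $Q$ and the two signs. We obtain

$$E\exp|\xi_{Q_j(t^*)}|\leqslant2e^{b^2/2}\,V_j(2bh^\nu)\leqslant C(b)\overline V_j. \tag{4.8}$$

Conversely, suppose that $Q$ contains a point within $h^\nu$ of optimal. At that point $Y(t)-2\psi_Q(t)-\lambda\cdot t$ is smaller than $M(\lambda)$, so all minimizers of this function lie in the support of $\psi_Q$. By (4.6),

$$V_j(h^\nu)\leqslant\sum_{Q\in\mathcal D_j}E\big[1\{t^*\in\operatorname{supp}\psi_Q\}\,e^{-2I(\psi_Q)}\big]\leqslant\sum_{e\in\{-1,0,1\}^d}E\exp\big|2I(\psi_{Q_j(t^*)+he})\big|.$$

Bound each term by the Cauchy–Schwarz inequality, and use (4.8) with $\xi_Q=4I(\psi_{Q+he})$. This gives

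$$V_j(h^\nu)\leqslant C_0\,\overline V_j^{\,1/2},$$

where $C_0$ does not depend on $j$ or $\lambda$. The same inequality holds at all earlier levels, so $\overline V_j\leqslant C_0\overline V_j^{1/2}$. Thus $\overline V_j\leqslant C_0^2$, which is (a). Part (b) now follows from (4.8). $\square$

We turn to all multipliers together. A cube may be nearly optimal for only a very small set of multipliers. We shall shift the field so that a neighborhood of the cube becomes optimal for a whole ball of them.

THEOREM 4.2. *For the model of Section 2, with $h=2^{-j}$ and $a=\min(\nu,2)$,*

$$E\,N_j(h^a)\leqslant Ch^{-k(a-1)}. \tag{4.9}$$

*Proof* Let $\Gamma(Y)=\max_i\sup_D|\partial_iY|$, which has Gaussian tails. In the definition of $S_\eta$ it suffices to take $|\lambda|_\infty\leqslant\Gamma(Y)$. Indeed, suppose that $\lambda_i>\Gamma(Y)$, and let $\lambda'$ be obtained by reducing this coordinate to $\Gamma(Y)$. Then $M(\lambda')$ is attained on the face $t_i=1$, so $M(\lambda)\leqslant M(\lambda')-(\lambda_i-\lambda_i')$. It follows that $Y(t)-\lambda'\cdot t-M(\lambda')\leqslant Y(t)-\lambda\cdot t-M(\lambda)$ on $D$. Negative coordinates are treated in the same way.

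We construct smooth compactly supported functions $\varphi_Q$, $Q\in\mathcal D_j$, with three properties.

(i) If $t_0\in Q$ and $Y(t_0)-\lambda_0\cdot t_0\leqslant M(\lambda_0)+h^a$, then for $|\lambda-\lambda_0|_1\leqslant h^{a-1}$ every minimizer of $Y(t)+\varphi_Q(t)-\lambda\cdot t$ satisfies $|t-c_Q|_\infty\leqslant C_1h$.

(ii) $|\nabla\varphi_Q|\leqslant C$ on $D$.

(iii) Let $W(\lambda)$ be the maximum of $|I(\varphi_Q)|$ over the cubes with $|t^*(\lambda)-c_Q|_\infty\leqslant C_1h$. Then $Ee^{2W(\lambda)}\leqslant C$ uniformly in $\lambda$ and $j$.

If $\nu\geqslant2$, take $\varphi_Q(t)=\chi(t)|t-c_Q|^2$, where $\chi$ is a fixed cutoff function equal to $1$ on $D$. Comparing a minimizer $t$ with $t_0$ gives

$$|t-c_Q|^2\leqslant|t_0-c_Q|^2+h^2+h|t-t_0|,$$

which implies (i). Property (ii) is clear. The variables $I(\varphi_Q)$ are combinations, with bounded coefficients, of $d+2$ fixed Gaussian variables, and this gives (iii).

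If $\nu<2$, let $Q^{i}$ be the ancestor of $Q$ of level $i$, and take

$$\varphi_Q=-8\sum_{i=0}^j2^{-(j-i)(\nu-1)}\,\psi_{Q^{i}}.$$

The $i$th term has depth $8h^{\nu-1}2^{-i}$ and attains this depth throughout $Q$. Let $t\in D$ with $r=|t-c_Q|_\infty>2h$. Choose $i$ with $r/4<2^{-i}\leqslant r/2$. Then $1\leqslant i\leqslant j$ and $\psi_{Q^i}(t)=0$, so

$$\varphi_Q(t)-\varphi_Q(t_0)\geqslant8h^{\nu-1}2^{-i}>2h^{\nu-1}r.$$

On the other hand,

$$\big(Y(t_0)-\lambda\cdot t_0\big)-\big(Y(t)-\lambda\cdot t\big)\leqslant h^\nu+h^{\nu-1}(r+h/2)<2h^{\nu-1}r.$$

This proves (i) with $C_1=2$. Property (ii) follows from $|\nabla\varphi_Q|\leqslant C(j+1)h^{\nu-1}$. For (iii), a cube with $|t^*-c_Q|_\infty\leqslant2h$ has $Q^i=Q_i(t^*)+2^{-i}e$ for an integer vector $e$ with $|e|_\infty\leqslant3$. Hence

$$W(\lambda)\leqslant8\sum_{i=0}^j\ \sum_{|e|_\infty\leqslant3}2^{-(j-i)(\nu-1)}\,\big|I(\psi_{Q_i(t^*)+2^{-i}e})\big|.$$

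Since $\nu>1$, the sum of the weights is bounded. Jensen's inequality and Lemma 4.1(b), applied at each level $i$, give (iii).

Now suppose that $Q$ meets $S_{h^a}$. By (i) and (ii), there is a set of multipliers of measure at least $ch^{k(a-1)}$ for which $|\lambda|_\infty\leqslant\Gamma(Y+\varphi_Q)+C$ and the minimizer for $Y+\varphi_Q$ is within $C_1h$ of $c_Q$. Taking expectations and using (4.6),

$$ch^{k(a-1)}P(Q\cap S_{h^a}\ne\emptyset)\leqslant\int_{\mathbb R^k}E\Big[1\{|\lambda|_\infty\leqslant\Gamma(Y)+C,\ |t^*(\lambda)-c_Q|_\infty\leqslant C_1h\}\,e^{I(\varphi_Q)}\Big]d\lambda.$$

Each point is within $C_1h$ of a bounded number of centers. Summing over $Q$ and using the Cauchy–Schwarz inequality, we get

$$ch^{k(a-1)}E\,N_j(h^a)\leqslant C\int_{\mathbb R^k}P\big(\Gamma(Y)\geqslant|\lambda|_\infty-C\big)^{1/2}\big(Ee^{2W(\lambda)}\big)^{1/2}d\lambda\leqslant C.\qquad\square$$

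When $\nu\leqslant2$ and $h^\nu\leqslant\eta\leqslant1$, we may apply (4.9) to dyadic cubes of side between $\eta^{1/\nu}$ and $2\eta^{1/\nu}$ and then subdivide them. For $\eta>1$ we may count all cubes. Thus

$$E\,N_j(\eta)\leqslant\begin{cases}C(\eta h^{-\nu})^{d/\nu}\max(1,\eta^{-\gamma}),&\nu\leqslant2,\ \eta\geqslant h^\nu,\\[2pt] Ch^{-k},&\nu>2,\ \eta\leqslant h^2.\end{cases} \tag{4.10}$$

## 5. Upper Bounds

We have $2^J\asymp(\sqrt L/\epsilon)^{1/\nu}$, so there are at most $2\epsilon^{-d}$ cubes of levels up to $J$. Use (3.5) with $p=(2d+4)L$ and Markov's inequality. If $K$ is large enough, then $P(\mathcal E^c)\leqslant2\epsilon^{d+4}$.

On $\mathcal E$ the error is at most $\epsilon/2$, by Lemma 3.1. On every path the cubes used in line 4 cover $D$, and $\sup_Q|P_Q|\leqslant C\sup_D|Y|$. Hence $\Delta\leqslant C\sup_D|Y|$ always. The Cauchy–Schwarz inequality now gives $E\Delta\leqslant\epsilon$.

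The event $\mathcal E^c$ contributes a bounded amount to $En$. By Lemma 3.1,

$$En\leqslant C+C\sum_{j<J}E\,N_j(4\eta_j).$$

If $\nu\leqslant2$, then (4.10) bounds the sum by

$$CL^{d/(2\nu)}\sum_{j<J}\max(1,\eta_j^{-\gamma})\leqslant CL^{d/(2\nu)}\epsilon^{-\gamma}.$$

If $\nu>2$, the levels with $4\eta_j>4^{-j}$ contain in total at most a power of $L$ cubes. The other levels contribute at most $C2^{Jk}\leqslant C(\sqrt L/\epsilon)^{k/\nu}$. This proves the adaptive upper bounds of Theorem 2.1.

Observing the nodes of all cubes of level $J$ gives the same error bound with $C2^{Jd}$ fixed points. This proves the upper bound in (2.4).

## 6. Lower Bounds

We first show that there are many nearly optimal cubes. We then show that an accurate algorithm must visit most of them.

Put $w(h)=h^{\nu-1}$ if $\nu<2$, $w(h)=h\log(2/h)$ if $\nu=2$, and $w(h)=h$ if $\nu>2$. Let $\Omega(Q)$ be the diameter of the set $\nabla Y(Q)$. In the Appendix we deduce from Lemma 4.1(b) that, uniformly in $\lambda$,

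$$E\,\Omega\big(Q_j(t^*(\lambda))\big)\leqslant Cw(h),\qquad h=2^{-j}. \tag{6.11}$$

Let $B$ be the unit ball of $\mathbb R^k$, with volume $|B|$, and let $D_0=[\frac14,\frac34]^d$. Call $\lambda\in B$ *good at level $j$* if $t^*(\lambda)\in D_0$ and $\Omega(Q_j(t^*(\lambda)))\leqslant Aw(h)$.

LEMMA 6.1. *There are constants $A,p_0>0$ such that, for each $j$, with probability at least $p_0$ the good multipliers have measure at least $|B|/2$. For any set of good multipliers of measure at least $|B|/4$, there are at least $cw(h)^{-k}$ distinct cubes $Q_j(t^*(\lambda))$. Each of them is contained in $S_\eta$, where $\eta=\sqrt d\,Ahw(h)$.*

*Proof* Let $t^\circ$ be the center of $D$. With positive probability, say $2p_0$, we have $|Y(t)-100|t-t^\circ|^2|\leqslant1$ on $D$. To see this, condition on $G$, and note that smooth functions are admissible shifts and that $Z$ gives positive mass to every uniform ball about $0$. On this event $t^*(\lambda)\in D_0$ for all $\lambda\in B$.

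By (6.11), the expected measure of the $\lambda\in B$ that violate the bound on $\Omega$ is at most $C/A$. For large $A$, Markov's inequality gives the first assertion.

For a good multiplier the minimizer is interior, so $\nabla Y(t^*(\lambda))=\lambda$. The good multipliers belonging to one cube therefore form a set of diameter at most $Aw(h)$, which gives the second assertion. On that cube the gradient of $Y(t)-\lambda\cdot t$ has norm at most $Aw(h)$, which gives the third. $\square$

In particular, (4.9) is sharp for $\nu\ne2$.

Given $\epsilon$, let $h=2^{-j}$ be the smallest dyadic number for which $u=\epsilon/(\kappa h^\nu)$ satisfies $u^2\leqslant\gamma L/20$. Then

$$u^2\asymp L,\qquad h\asymp(\epsilon/\sqrt L)^{1/\nu}.$$

A cube $Q\in\mathcal D_j$ is *untouched* if the algorithm makes no observation in the support of $\psi_Q$. One observation touches at most $2^d$ cubes. Put $m_\epsilon=\epsilon^{-\gamma}L^{-k-1}$.

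LEMMA 6.2. *As $\epsilon\to0$, uniformly over all algorithms,*

$$P\big(\Delta\leqslant\epsilon,\ \text{and at least }m_\epsilon\text{ untouched cubes of level }j\text{ meet }S_\epsilon\big)\to0.$$

*Proof* Divide $\mathcal D_j$ into $2^d$ classes according to the parities of the coordinates. Within a class the functions $\psi_Q$ have disjoint supports. It suffices to prove the assertion for one class $\mathcal P$, with $m=2^{-d}m_\epsilon$ in place of $m_\epsilon$.

By (4.7), the covariance matrix $\Sigma$ of $(\kappa I(\psi_Q))_{Q\in\mathcal P}$ is at most the identity. Add to this vector an independent centered Gaussian vector with covariance $\mathrm{Id}-\Sigma$. We obtain independent standard normal variables $\xi_Q$ with $\operatorname{cov}(\xi_Q,Y(t))=\kappa\psi_Q(t)$. Consequently

$$Y=R+\kappa\sum_{Q\in\mathcal P}\xi_Q\psi_Q,$$

where $R$ is independent of all the $\xi_Q$. On the cube $Q$ itself, $Y=R+\epsilon\,\xi_Q/u$.

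Let $\mathcal U$ be the set of untouched cubes of $\mathcal P$. For a fixed $U\subset\mathcal P$, let $\mathcal F_U$ be generated by $R$, the randomization of the algorithm, and the $\xi_Q$ with $Q\notin U$. The run of the algorithm does not depend on $(\xi_Q)_{Q\in U}$ until it touches a cube of $U$. Therefore $\{\mathcal U=U\}\in\mathcal F_U$, and on this event $\widehat M$ is $\mathcal F_U$-measurable. Given $\mathcal F_U$, the variables $\xi_Q$, $Q\in U$, are still independent and standard normal.

Call $Q\in\mathcal U$ *exposed* if $R(t)-\lambda\cdot t\leqslant\widehat M(\lambda)+3\epsilon$ for some $t\in Q$ and some $\lambda$. On $\{\mathcal U=U\}$ this property is determined by $\mathcal F_U$. If an exposed cube has $\xi_Q<-4u$, then $M(\lambda)<\widehat M(\lambda)-\epsilon$, and so $\Delta>\epsilon$. With $\Phi$ the standard normal distribution function, $\Phi(-4u)\geqslant e^{-9u^2}\geqslant\epsilon^{\gamma/2}$ for small $\epsilon$. Conditioning on $\mathcal F_U$ and summing over $U$ gives

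$$P(\Delta\leqslant\epsilon,\text{ at least }m/2\text{ cubes are exposed})\leqslant(1-\epsilon^{\gamma/2})^{m/2}\to0. \tag{6.12}$$

If $\Delta\leqslant\epsilon$, then every $Q\in\mathcal U$ that meets $S_\epsilon$ and has $\xi_Q\geqslant-u$ is exposed. Indeed, at a suitable $t\in Q$ and for a suitable $\lambda$,

$$R(t)-\lambda\cdot t\leqslant Y(t)-\lambda\cdot t+\epsilon\leqslant M(\lambda)+2\epsilon\leqslant\widehat M(\lambda)+3\epsilon.$$

It remains to count the cubes that meet $S_\epsilon$ and have $\xi_Q<-u$. Use $1\{\xi_Q<-u\}\leqslant e^{-u\xi_Q-u^2}$, and apply (4.6) to $-u\xi_Q$. The corresponding shift $-u\kappa\psi_Q$ takes values in $[-\epsilon,0]$. A point that is within $\epsilon$ of optimal for the shifted field is thus within $2\epsilon$ of optimal for $Y$. By (4.10), the expected number of such cubes is at most

$$e^{-u^2/2}E\,N_j(2\epsilon)\leqslant\epsilon^{c}L^C\epsilon^{-\gamma}=o(m).$$

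With probability tending to $1$ there are fewer than $m/2$ of them. Together with (6.12), this proves the lemma. $\square$

**Adaptive algorithms.** Suppose that $\nu<2$. Apply Lemma 6.1 to cubes of side $\rho$, where $\rho$ is the largest dyadic number with $\sqrt d\,A\rho^\nu\leqslant\epsilon$. For small $\epsilon$ we have $\rho\geqslant h$. With probability at least $p_0$, the set $S_\epsilon$ contains at least $c\rho^{-k(\nu-1)}$ cubes of side $\rho$. It then meets at least

$$m^*=c(\rho/h)^d\rho^{-k(\nu-1)}\asymp\epsilon^{-\gamma}L^{d/(2\nu)}$$

cubes of level $j$.

If $\nu\geqslant2$, apply the lemma at level $j$ itself, and count the cubes that contain a minimizer. The same statement then holds with $m^*=cw(h)^{-k}$. This has order $\epsilon^{-k/\nu}L^{k/(2\nu)}$ for $\nu>2$, and order $\epsilon^{-k/2}L^{-3k/4}$ for $\nu=2$.

In all cases $m^*\geqslant2m_\epsilon$ for small $\epsilon$. If $n\leqslant2^{-d-1}m^*$, then at most $m^*/2$ cubes are touched. Lemma 6.2 therefore gives

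$$p_0\leqslant P(\Delta>\epsilon)+P(n>2^{-d-1}m^*)+o(1).$$

An algorithm with $E\Delta\leqslant p_0\epsilon/4$ must consequently have $En\geqslant cm^*$. Rescaling $\epsilon$ gives the adaptive lower bounds of Theorem 2.1.

**Nonadaptive algorithms.** Define a finite measure on $D$ by

$$\mu(T)=\int_BP\big(t^*(\lambda)\in T\cap D_0\big)\,d\lambda.$$

We claim that $\mu$ is absolutely continuous. Given $G$, the law of $Y$ on $D$ is equivalent to that of $Z$, so for this claim we may take $G=0$. Fix $\lambda$. Let $\Xi$ be the set of $v\in\mathbb R^d$ such that $v$ is the lexicographically smallest minimizer of $Z(t)-\lambda\cdot t$ on $\{|t-v|_\infty\leqslant\frac14\}$. Distinct points of $\Xi$ are more than $\frac14$ apart, and the law of $\Xi$ is translation invariant. Its intensity is thus a finite multiple of Lebesgue measure. Since $t^*(\lambda)\in D_0$ implies $t^*(\lambda)\in\Xi$, the claim follows.

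Choose $\delta>0$ so that sets of volume at most $\delta$ have $\mu$-measure at most $p_0|B|/8$. Consider a fixed design with $n\leqslant2^{-d}\delta h^{-d}$ points. The union $T$ of the touched cubes has volume at most $\delta$. By Lemma 6.1 and Markov's inequality, with probability at least $p_0/2$ the good multipliers with $t^*(\lambda)\notin T$ have measure at least $|B|/4$. On that event at least $cw(h)^{-k}\geqslant m_\epsilon$ untouched cubes contain minimizers.

Lemma 6.2 now gives $P(\Delta>\epsilon)\geqslant p_0/4$ for small $\epsilon$, and so $E\Delta\geqslant p_0\epsilon/4$. Since $h^{-d}\asymp\epsilon^{-d/\nu}L^{d/(2\nu)}$, this is the lower bound in (2.4). Theorem 2.1 is proved.

## 7. Integrated Wiener Processes and the Burgers Equation

Let $\nu>1$ not be an integer, and put $r=\lfloor\nu\rfloor$. With $\mathcal W$ a Hermitian white noise, define the real field

$$U(t)=\int_{\mathbb R^d}\Big(e^{i\omega\cdot t}-\sum_{l=0}^r\frac{(i\omega\cdot t)^l}{l!}\Big)|\omega|^{-\nu-d/2}\,d\mathcal W(\omega). \tag{7.13}$$

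For $d=1$ and $\nu=r+\frac12$, this is a constant multiple of the $r$-times integrated Wiener process. For $\nu=1+H$ with $0<H<1$, the gradient $\nabla U$ is the isotropic potential fractional Brownian field of index $H$.

Let $Z$ have spectral density $\min(1,|\omega|^{-2\nu-d})$. Define an independent field $G$ by (7.13), with the weight replaced by $(|\omega|^{-2\nu-d}-1)^{1/2}1\{|\omega|<1\}$. Then $G$ has smooth paths. Moreover, $U$ has the law of $Z+G$ minus its Taylor polynomial of degree $r$ at $0$.

THEOREM 7.1. *Let $Y$ be the $r$-times integrated Wiener process on $[0,1]$, and let $k=d=1$. If $r=1$, then*

$$n(\epsilon)\asymp\epsilon^{-1/3}L^{1/3},\qquad n^{\rm non}(\epsilon)\asymp\epsilon^{-2/3}L^{1/3}.$$

*If $r\geqslant2$, both quantities have order $\epsilon^{-2/(2r+1)}L^{1/(2r+1)}$. These orders hold with or without observations of derivatives.*

*Proof* Let $r=1$. Then $Y$ differs from a model of Section 2 by an affine function. Adding an affine function changes neither the cost nor the error of the algorithms of Sections 3 and 5, so the upper bounds carry over. Conversely, an algorithm for $Y$ yields one for $Z+G$ after one further observation, of the value and derivative at $0$. Hence the lower bounds carry over as well.

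Let $r\geqslant2$. Interpolation reproduces polynomials of degree $r$, so (3.5) holds, and the uniform grid gives the upper bound. The adaptive lower bound of Section 6 applies with four changes.

- Only cubes meeting $D_0$ are considered. Their functions $\psi_Q$ vanish near $0$, so (4.6) and (4.7) hold with $\|\varphi\|^2=\int_0^1|\varphi^{(r+1)}|^2$.
- The trivial bound $N_j\leqslant2^j$ replaces (4.10).
- The bound (6.11) follows from $E\sup|Y''|<\infty$.
- The paraboloid in Lemma 6.1 is lowered so that it vanishes at $0$. It then lies in the support of $Y$ in the uniform norm. $\square$

The exponents for $r=1,2,3,4,\ldots$ are $\frac13,\frac25,\frac27,\frac29,\ldots$, so the twice integrated process is the hardest of these models.

Now let $\nu=1+H$. The solution at time $\tau>0$ of the inviscid Burgers equation with initial velocity $\nabla U$ is the gradient in $x$ of

$$\min_{t\in\mathbb R^d}\Big\{U(t)+\frac{|x-t|^2}{2\tau}\Big\}.$$

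A point $t$ is a *regular Lagrangian point* at time $\tau$ if it attains this minimum for some $x$.

THEOREM 7.2. *Let $d\geqslant1$ and $0<H<1$, and let $U$ be given by (7.13) with $\nu=1+H$. With probability one, for every $\tau>0$, the regular Lagrangian points form a set of Hausdorff dimension $dH$ and of locally finite $dH$-dimensional Hausdorff measure. The same is true if one requires $t$ to be the unique minimizer for some $x$.*

*Proof* The regular points are the minimizers of $U_\tau(t)-\lambda\cdot t$, $\lambda\in\mathbb R^d$, where $U_\tau(t)=U(t)+|t|^2/(2\tau)$. On any unit cube, $U_\tau$ differs by an affine function from a model of Section 2. The regular points in the cube belong to the set $S_0$ of that model, with $k=d$. By Theorem 4.2 and Fatou's lemma,

$$\liminf_{j\to\infty}2^{-jdH}N_j(0)<\infty$$

almost surely. This gives locally finite Hausdorff measure for all rational $\tau$. A point $t$ that is regular at time $\tau$ is regular at all earlier times, as one sees by adding a positive multiple of $|\cdot-t|^2$. The upper bound thus holds for all $\tau$ simultaneously.

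By self-similarity, $E\sup_{|t|\leqslant2^l}|U(t)|=C2^{l\nu}$. Since $\nu<2$, the Borel–Cantelli lemma gives $U(t)=o(|t|^2)$ almost surely. Hence every $\lambda$ has a minimizer, and $\nabla U_\tau=\lambda$ there. The minimizer is unique for almost every $\lambda$, because the minimum value is concave in $\lambda$ and so is differentiable almost everywhere. Therefore $\nabla U_\tau$ maps the set of unique minimizers onto a subset of $\mathbb R^d$ of full measure.

By Kolmogorov's criterion, $\nabla U_\tau$ is locally Hölder continuous of every order $\beta<H$. Such a map multiplies Hausdorff dimension by at most $1/\beta$. The set of unique minimizers thus has dimension at least $d\beta$ for every $\beta<H$. $\square$

## Appendix

Here we prove (4.7), (3.5) and (6.11).

*Proof of (4.7).* Let $\sigma=\nu+d/2$, and let $l>\sigma$ be an integer. Since the supports are disjoint, $\varphi=\sum x_Q\psi_Q$ satisfies

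$$\|\varphi\|_{L^2}^2\leqslant Ch^{2\sigma}\sum x_Q^2,\qquad\|\varphi\|_{H^l}^2\leqslant Ch^{2\sigma-2l}\sum x_Q^2.$$

The interpolation inequality $\|\varphi\|_{H^\sigma}\leqslant\|\varphi\|_{L^2}^{1-\sigma/l}\|\varphi\|_{H^l}^{\sigma/l}$ gives the result. $\square$

For the other two estimates, write $Z=\sum_{i\geqslant0}Z_i$ as a sum of independent stationary fields. The spectrum of $Z_0$ lies in $|\omega|<1$, and that of $Z_i$, $i\geqslant1$, in $2^{i-1}\leqslant|\omega|<2^i$. For a multi-index $\alpha$ put $\zeta_{i,\alpha}=2^{i(\nu-|\alpha|)}\partial^\alpha Z_i$. Integrating (2.2) over the corresponding range gives, for all points $v,t$,

$$\operatorname{var}\zeta_{i,\alpha}(v)\leqslant C_\alpha,\qquad|\operatorname{cov}(\zeta_{i,\alpha}(v),Y(t))|\leqslant C_\alpha2^{-i\nu}. \tag{A.14}$$

On a cube $Q'$ of level $i$ with lowest corner $v'$, the fundamental theorem of calculus in each coordinate yields

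$$\sup_{Q'}|\zeta_{i,\alpha}|\leqslant\sum_{\beta\in\{0,1\}^d}\int_{[0,1]^d}|\zeta_{i,\alpha+\beta}(v'+2^{-i}y)|\,dy. \tag{A.15}$$

Let $Q$ be either a fixed cube of level $j$ or the random cube $Q_j(t^*(\lambda))$. We claim that for $p\geqslant1$,

$$\Big\|\sup_Q|\partial^\alpha Z_i|\Big\|_{L^p}\leqslant C_{\alpha,p}\,2^{i(|\alpha|-\nu)}\,2^{d\max(i-j,0)/p}, \tag{A.16}$$

and that $C_{\alpha,p}\leqslant C_\alpha\sqrt p$ for a fixed cube.

If $i\leqslant j$, apply (A.15) and Minkowski's inequality to the ancestor of $Q$ of level $i$. If $i>j$, apply them to each of the $2^{d(i-j)}$ subcubes of level $i$, and add the $p$th moments. For a fixed cube, each integrand has $L^p$ norm at most $C_\alpha\sqrt p$. For the random cube, fix $y$ and, if $i>j$, the relative position of the subcube. By (A.14), the integrands then form a family to which Lemma 4.1(b) applies at level $\min(i,j)$, so their $L^p$ norms are bounded. This proves (A.16). The case $j=0$ also shows that $\sum Z_i$ converges in $C^1(D)$.

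*Proof of (3.5).* It suffices to consider $p\geqslant d$. Interpolation reproduces polynomials of degree less than $q$. Its error on $Q$ for a smooth function $f$ is therefore at most

$$C\min\Big\{\sup_Q|f|,\ h^q\max_{|\alpha|=q}\sup_Q|\partial^\alpha f|\Big\}.$$

Use the second bound for $G$ and for the $Z_i$ with $i\leqslant j$, and the first for $i>j$. By (A.16) and Fernique's theorem, the $L^p$ norm of the error is at most

$$C\sqrt p\,\Big(h^q+h^q\sum_{i\leqslant j}2^{i(q-\nu)}+\sum_{i>j}2^{-i\nu}2^{i-j}\Big)\leqslant C\sqrt p\,h^\nu,$$

because $1<\nu<q$. $\square$

*Proof of (6.11).* Fix $p>d/(\nu-1)$. For $G$ and for the $Z_i$ with $i\leqslant j$, bound the oscillation of the gradient by $Ch$ times the supremum of the second derivatives. For $i>j$, bound it by twice the supremum of the gradient. By (A.16) for the random cube,

$$E\,\Omega\big(Q_j(t^*(\lambda))\big)\leqslant Ch+Ch\sum_{i\leqslant j}2^{i(2-\nu)}+C\sum_{i>j}2^{i(1-\nu)}2^{d(i-j)/p}\leqslant Cw(h).\qquad\square$$
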